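# The Communication Needed to Improve on the Usual Estimator of Several Normal Means (Its Dependence on the Class of Loss Functions)

Claude

*Autonomous unpublished manuscript*

Each of $p$ experimenters estimates a normal mean, with known variance, from her own observation and one message about the other observations. No random numbers are shared in advance. We ask how many distinct messages must be in use, on data of size at most $R$, if the usual estimator is to be improved over a whole class of losses. For every class of weighted sums of squared errors which permits an improvement, the least total is $\nu\log\log R+O(1)$. We characterize $\nu$, and evaluate it for permutation invariant classes. For equal variances and a rotation invariant class which permits an improvement and contains a nonscalar quadratic form, the cost is exponentially greater: it lies between constant multiples of $\log R/\log\log R$ and $\log R$.

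## 1. INTRODUCTION

Suppose $p$ experimenters observe independent normal variables $X_1,\dots,X_p$ with unknown means $\mu_i$ and known variances. If $p\ge3$ and they agree on a loss $\sum c_i(\delta_i-\mu_i)^2$ with positive weights, they can improve on the usual estimator $\delta_0(x)=x$. (See Stein [12], James and Stein [9], and [4, Theorem 1].) Brown [4] asked what happens if they can agree only on a class of losses. He treated two kinds of disagreement.

*Case 1.* The weights are uncertain. Improvement then remains possible under very weak conditions. Any finite bound on the ratios $c_i/c_j$ is enough.

*Case 2.* The variances are equal, and the loss is a quadratic form whose principal axes are uncertain. Improvement is then possible exactly when the largest eigenvalue stays uniformly below the sum of the others.

Brown's estimators need little agreement about losses, but they give every experimenter full access to the others' data. We determine how far his results can be strengthened in this second respect. Let experimenter $i$ receive a single message, chosen in any manner from the other $p-1$ observations. Let $N(R)$ count the distinct messages which can occur when the observations are at most $R$ in absolute value, summed over the $p$ recipients.

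In Case 1 we find the least possible $N(R)$ to within an additive constant, for every class which permits an improvement (Theorem 1). With three experimenters and any finite bounds on the ratios $c_i/c_j$, it is

$$\frac{\log\log R}{\log\varphi}+O(1),\qquad \varphi=\frac{1+\sqrt5}{2}. \tag{1.1}$$

Thus bounded uncertainty about the weights costs only a bounded number of extra messages. If there are four experimenters and every three of them are to gain, then $\varphi$ is replaced by the real root of $\lambda^3=\lambda+1$.

Case 2 is quite different. If the class contains a form with unequal eigenvalues, however nearly equal, then $N(R)$ must be at least of order $\log R/\log\log R$. Order $\log R$ suffices whenever improvement is possible at all (Theorem 2). So a slight doubt about the axes is exponentially more expensive than any bounded doubt about the weights.

Bock [3] independently found the condition in Case 2, and Shinozaki [11] continued the study of estimators for classes of quadratic losses. Gutmann [7] proved that the Stein effect cannot occur with finite sample spaces. His theorem does not apply here, since each experimenter keeps her own observation exactly. The work on estimation under communication constraints in [5], [6] and [14] bounds the minimax risk attainable with a given number of bits. It does not treat domination of $\delta_0$ at every $\mu$. We know of no published bounds relating the communication needed for domination to the class of losses.

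Section 2 gives the formulation. Section 3 proves a one-dimensional result on which the sharp lower bound rests. Sections 4 and 5 treat the two cases, and Section 6 discusses the scope of the results. The construction for Case 1 is in the appendix.

## 2. MESSAGE PROCEDURES

Let $X=\mu+Z$ with $Z\sim N_p(0,I)$, and write a possibly randomized estimator as $\delta=X-H$. Following [4], call $\delta$ *$\mathcal L$-better* than $\delta_0$ if its risk is no larger for every $\mu$ and every $L\in\mathcal L$, and is smaller for some such pair. If there is no such $\delta$, then $\delta_0$ is *$\mathcal L$-admissible*.

Let $x_{-i}$ denote $x$ without its $i$th coordinate. A *message procedure* specifies, for each $i$, countably many measurable functions $g_{im}$ on the line and measurable probabilities $q_{im}(x_{-i})$ summing to one over $m$. Experimenter $i$ receives a message $U_i$ and uses

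$$H_i=g_{iU_i}(X_i),\qquad P(U_i=m\mid X)=q_{im}(X_{-i}).$$

The message may thus be randomized, but it alone determines the recipient's rule. Let $N_i(R)$ be the number of $m$ for which $q_{im}$ is not almost everywhere zero on $\Omega_R=[-R,R]^{p-1}$, and put $N(R)=\sum_iN_i(R)$. In proving lower bounds we may assume $N(R)<\infty$.

The gain of experimenter $i$ is

$$\Delta_i(\mu)=1-E_\mu(\delta_i-\mu_i)^2=E_\mu(2Z_iH_i-H_i^2).$$

Suppose $\delta_i$ has bounded risk, so that $E_\mu H_i^2$ is bounded. For the messages counted by $N_i(R)$, set

$$w_{im}(\mu_{-i})=P_\mu(U_i=m,\ X_{-i}\in\Omega_R),\qquad b_{im}(t)=Eg_{im}(t+Z_i).$$

The pair $(U_i,X_{-i})$ is independent of $X_i$, and $w_{im}>0$. Hence $b_{im}$ is bounded and smooth, with $b_{im}'(t)=EZ_ig_{im}(t+Z_i)$, and

$$E_\mu(H_i;\ X_{-i}\in\Omega_R)=\sum_m w_{im}(\mu_{-i})\,b_{im}(\mu_i). \tag{2.1}$$

Jensen's inequality on $\Omega_R$, and the bound $2Z_iH_i-H_i^2\le Z_i^2$ off it, give

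$$\Delta_i(\mu)\le\sum_m w_{im}(\mu_{-i})\,(2b_{im}'-b_{im}^2)(\mu_i)+P_\mu(X_{-i}\notin\Omega_R). \tag{2.2}$$

The differential expression here is the one used in [4, (5.5)].

## 3. MIXTURES OF FINITELY MANY RULES

In one dimension a gain near the origin must be paid for elsewhere. This exchange was studied by Hodges and Lehmann [8] and by Bickel [1]. We show that mixtures of $n$ given rules can carry it out at no more than $n$ separated scales.

Let $\rho\ge2$, and let $b_1,\dots,b_n$ be continuously differentiable on $[-\rho,\rho]$. For $w\ge0$ with $\sum w_m\le1$, put $D_w=\sum w_m(2b_m'-b_m^2)$. With $D_w^-$ denoting the negative part, define

$$e(M)=\max_w\Big\{\int_0^1D_w-M\max_{[-\rho,\rho]}D_w^-\Big\}\ \ge0. \tag{3.1}$$

*Proposition 1:* Put $M_0=1$, and $M_{k+1}=10^8/e(M_k)\in(0,\infty]$ as long as $M_k\le\rho$. This sequence is strictly increasing, and at most $n$ of $M_1,M_2,\dots$ are at most $\rho$.

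*Proof:* Let $\omega(x)=(1-x^2/\rho^2)_+^2$ and $f_m=\omega b_m$, extended by zero to the line. Since $\omega'^2\le16\omega/\rho^2$, on $[-\rho,\rho]$ we have

$$2f_m'\ge\omega(2b_m'-b_m^2)+\tfrac12f_m^2-32/\rho^2. \tag{3.2}$$

For $z\in\mathbb R^n$ write $|z|_1=\sum|z_m|$, $f_z=\sum z_mf_m$ and $s_z=\sum|z_m|f_m^2$. By the Cauchy–Schwarz inequality, $f_z^2\le|z|_1s_z$. Define seminorms, nondecreasing in $\ell$, by

$$\|z\|_\ell=\sup|f_z|+\sup_x\int_x^{x+\ell}s_z .$$

*A single scale.* Suppose $1\le M\le\rho$ and $a=e(M)\ge1/\rho$. Let $w$ attain (3.1), and put $d=\max D_w^-$, $\alpha=\sup|f_w|$ and $\ell=M/256$. Since $\omega(0)=1$ and $\omega(1)\ge9/16$,

$$a+Md=\int_0^1D_w\le2\sum w_m\{b_m(1)-b_m(0)\}\le8\alpha. \tag{3.3}$$

Thus $M(d+32/\rho^2)\le Md+32a\le256\alpha$, and (3.2) yields

$$4f_w'\ge s_w-2\alpha/\ell\quad\text{on the whole line.} \tag{3.4}$$

Integrating (3.4) shows that $s_w$ has integral at most $10\alpha$ over any interval of length $\ell$. Also $f_w'\ge-\alpha/(2\ell)$. Moving right from a point where $f_w=\alpha$, or left from one where $f_w=-\alpha$, we find an interval $I$ of length $\ell$ on which $|f_w|\ge\alpha/2$. Since $f_w^2\le s_w$, we conclude that

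$$\|w\|_\ell\le11\alpha,\qquad \alpha\ell\le40. \tag{3.5}$$

In particular $e(M)\le8\alpha<10^5/M$. The bound $e(M)<10^5/M$ is trivial if $e(M)<1/\rho$. Hence the sequence $M_k$ increases.

*Successive scales.* Whenever $M_{k+1}\le\rho$, the preceding applies to $M=M_k$ and produces $w^k,\alpha_k,\ell_k$. We show by induction that $w^0,\dots,w^k$ are linearly independent, and that on their span

$$|z|_1\le(5/\alpha_k)\|z\|_{\ell_k}. \tag{3.6}$$

Drop the index $k$, and let $V$ be the span of the earlier vectors. On $V$ we have $|z|_1\le\Lambda\|z\|_\ell$. Here $\Lambda=0$ if $k=0$, and otherwise, by (3.3),

$$\Lambda=5/\alpha_{k-1}\le40M_k/10^8\le\ell/2400.$$

Suppose some $z\in V$ had $\|w-z\|_\ell<\alpha/4$. Then $\|z\|_\ell\le12\alpha$, and $|f_z|\ge\alpha/4$ on $I$. Therefore

$$\alpha^2\ell/16\le\int_If_z^2\le|z|_1\int_Is_z\le144\alpha^2\Lambda,$$

which contradicts $\Lambda\le\ell/2400$. So $w$ is at distance at least $\alpha/4$ from $V$, and independence follows.

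Now let $y=tw+z$ with $z\in V$. The distance bound gives $|t|\le4\|y\|_\ell/\alpha$, and then $\|z\|_\ell\le45\|y\|_\ell$. Hence $|y|_1\le(4/\alpha+45\Lambda)\|y\|_\ell$. By (3.5), $\Lambda\le1/(60\alpha)$, and (3.6) follows. Since $\mathbb R^n$ contains at most $n$ independent vectors, the proof is complete.

## 4. THE MAIN RESULT

Let $\mathcal C$ be a set of nonnegative weight vectors, and let $\mathcal L(\mathcal C)$ consist of the losses $\sum c_i(\delta_i-\mu_i)^2$ with $c\in\mathcal C$. We discard any coordinate whose weight is always zero.

For a nonempty set $A$ of indices, let $\mathcal C_A^*$ be the closed convex cone generated by the vectors $(c_i)_{i\in A}$, with the origin removed. Write $\mathcal C^*$ when $A$ contains all the indices. Let $\mathcal S_A$ be the family of supports of members of $\mathcal C_A^*$. Call $A$ *viable* if every $S\in\mathcal S_A$ has at least three elements. Known unequal variances merely replace $c_i$ by $c_i\sigma_i^2$. This changes no support, so it changes nothing below.

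Fix a viable $A$. A *ladder system* $Y$ assigns to each $i\in A$ a locally finite set $Y_i\subset[1,\infty)$ of *rungs*, with $1\in Y_i$. For $y_i\in Y_i$, let $y_i^+$ be the next rung of $Y_i$, or $\infty$ if there is none. Call $Y$ *feasible* if, for every $S\in\mathcal S_A$ and every choice of $y_j\in Y_j$ $(j\in S)$,

$$y_i^+\le\sum_{j\in S\setminus\{i\}}y_j\quad\text{for some }i\in S. \tag{4.1}$$

Replacing $y_i$ by $y_i^+$ for such an $i$ is a *move*. The system $Y_i=\{1,2,4,\dots\}$ is feasible, because $|S|\ge3$. Put $n_Y(T)=\sum_i|Y_i\cap[1,T)|$, and let $n(T)$ be the minimum of $n_Y(T)$ over feasible systems.

*Proposition 2:* The limit $\nu_A=\lim_{T\to\infty}n(T)/\log T$ exists and lies in $(0,\infty)$. For all $T\ge1$ we have $n(T)\ge\nu_A\log T$. There is a feasible $Y$ with

$$\nu_A\log T\le n_Y(T)\le\nu_A\log T+2p\quad\text{for all }T\ge1. \tag{4.2}$$

Moreover, $n_Y(T)\ge n(T)$ for every system which satisfies (4.1) whenever all the chosen rungs are below $T$.

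*Proof:* Let $Y$ have the last property, and let $Y'$ be feasible. Then the sets $(Y_i\cap[1,T))\cup TY_i'$ form a feasible system. Indeed, (4.1) is inherited if all chosen rungs are below $T$, or if none is. Otherwise it holds for any $i$ with $y_i<T$. This proves the last assertion, and also that $n(TT')\le n(T)+n(T')$.

If $Y$ is feasible, so is the system $\{1\}\cup T^{-1}(Y_i\cap[T,\infty))$. To check this, apply (4.1) for $Y$, letting the largest rung not exceeding $T$ stand for the new bottom rung. Hence

$$n_Y(TT')\ge n_Y(T)+n(T')-p. \tag{4.3}$$

As functions of $\log T$, then, $n$ is nondecreasing and subadditive, and $n-p$ is superadditive. So the limit exists, and $\nu_A\log T\le n(T)\le\nu_A\log T+p$. Starting from the bottom, $k$ moves within one $S$ reach $k$ rungs of height at most $p^k$. Thus $\nu_A>0$.

Let $Y^{(m)}$ attain $n(m)$. By (4.3) it satisfies (4.2) for $T\le m$. Pass to a subsequence along which the $k$th rung of each ladder converges in $[1,\infty]$, for every $k$, a missing rung being read as $\infty$. The limit obeys the upper bound in (4.2). It is feasible, since (4.1) passes to the limit when each limiting rung is represented by the last index converging to it. This gives the lower bound in (4.2) as well.

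Let $\nu(\mathcal C)$ be the minimum of $\nu_A$ over viable sets.

*Theorem 1:* Let $\mathcal L=\mathcal L(\mathcal C)$. If no set is viable, then $\delta_0$ is $\mathcal L$-admissible. Otherwise, as $R\to\infty$:

(a) Every message procedure which is $\mathcal L$-better than $\delta_0$ has $N(R)\ge\nu(\mathcal C)\log\log R-O(1)$.

(b) Some message procedure which is $\mathcal L$-better than $\delta_0$ has $N(R)\le\nu(\mathcal C)\log\log R+O(1)$.

*Interpretation:* The $O(1)$ terms may depend on the class and on the procedure. The constant $\nu(\mathcal C)$ depends only on which weights can vanish together. A rung $y$ of $Y_i$ represents one shrinkage rule for experimenter $i$, reaching out to a distance whose logarithm is of order $y$. Condition (4.1) says that somebody in $S$ must always have a further rule whose reach is at most the product of the others' present reaches.

*Proof:* Let $\delta=X-H$ be $\mathcal L$-better than $\delta_0$. Each coordinate has positive weight in some loss, and so has bounded risk. Let $A$ be the nonempty set of $i$ for which $H_i$ is not almost surely zero. The inequality $\sum_{i\in A}c_i\Delta_i\ge0$ extends by linearity and continuity to all of $\mathcal C_A^*$.

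Replacing $H$ by $H/2$ leaves the messages unchanged and turns $\Delta_i$ into $\frac12\Delta_i+\frac14E_\mu H_i^2$. We may therefore assume that

$$\sum_{i\in A}c_i\Delta_i(\mu)>0\quad\text{for all }\mu\text{ and all }c\in\mathcal C_A^*. \tag{4.4}$$

For one or two normal means and any positive weights, $\delta_0$ is admissible among randomized estimators ([9, Theorem 2]; see also [4, Section 4]). When the other means are held fixed, the other observations are only a source of randomization. So (4.4) forces $A$ to be viable. This proves the first assertion.

For (a) we use Blyth's method [2], with priors adapted to the messages. Take $\rho=R/2$, and let $e_i$ be the function (3.1) formed from the $N_i(R)$ functions $b_{im}$.

Fix $S\in\mathcal S_A$, a vector $c\in\mathcal C_A^*$ with support $S$, and numbers $M_j\in[1,\rho]$ for $j\in S$. The term $-M_i\max D_w^-$ in (3.1) is the minimum of $\int D_w\,d\pi$ over nonnegative measures $\pi$ on $[-\rho,\rho]$ of mass at most $M_i$. Apply the minimax theorem, and add Lebesgue measure on $[0,1]$ to the minimizing $\pi$. The result is a measure $\pi_i$, of mass at most $2M_i$, such that

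$$\int D_w\,d\pi_i\le e_i(M_i)\quad\text{for every }w.$$

Set $\mu_j=0$ for $j\notin S$, and integrate (4.4) against $\prod_{j\in S}\pi_j$. The integral is at least the Lebesgue integral over $[0,1]^S$, which is a positive number $\gamma$ independent of $R$. By (2.2),

$$\gamma\le\sum_{i\in S}c_i\Big\{e_i(M_i)\prod_{j\in S\setminus\{i\}}2M_j+2pe^{-R^2/8}R^p\Big\}.$$

There are finitely many $S$. Hence there is a constant $C\ge3$ such that, for all large $R$, all $S$ and all such $M_j$,

$$10^8/e_i(M_i)\le C\prod_{j\in S\setminus\{i\}}M_j\quad\text{for some }i\in S. \tag{4.5}$$

For each $i\in A$, form the sequence of Proposition 1 from $e_i$. Let $Y_i$ be the image of its finite terms under $M\mapsto1+\log M/\log C$. The product in (4.5) has at least two factors. So (4.5) implies (4.1) whenever the chosen rungs are below $T=1+\log\rho/\log C$. Propositions 1 and 2 now give

$$N(R)+p\ge n_Y(T)\ge\nu_A\log T\ge\nu(\mathcal C)\log\log R-O(1).$$

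This proves (a). The proof of (b) is in the appendix.

*Corollary 1:* Let $r\ge3$ be the least number of positive coordinates of a member of $\mathcal C^*$. Suppose that $\mathcal C$ is invariant under permutations, or that $r=p$. Then $\nu(\mathcal C)=1/\log\lambda$, where $\lambda>1$ solves

$$\sum_{k=p-r+1}^{p-1}\lambda^{-k}=1. \tag{4.6}$$

[The case $r=p$ is that of bounded ratios $c_i/c_j$. For $(p,r)=(3,3)$, $(4,4)$ and $(4,3)$, the constants are about $2.078$, $1.641$ and $3.556$.]

*Proof:* First let $A$ contain all the indices. Give ladder $i$ the rungs $1,\lambda^i,\lambda^{i+p},\lambda^{i+2p},\dots$. To verify (4.1) we may lower its bottom rung to $\lambda^{i-p}$. The chosen rungs then have distinct exponents. If $k$ is the least of these, the other rungs sum to at least $\lambda^{k+1}+\dots+\lambda^{k+r-1}=\lambda^{k+p}$. The system is therefore feasible, and $\nu_A\le1/\log\lambda$.

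Conversely, take any feasible system and start at the bottom. Repeatedly make a move within the set of the $r$ lowest positions, which belongs to $\mathcal S_A$. We claim that after $k$ moves the $j$th lowest position is at most $\lambda^{k+j}$. If this holds for $k$, the next move ends at or below $\lambda^{k+2}+\dots+\lambda^{k+r}=\lambda^{k+1+p}$. The $j$th lowest of the unmoved positions is at most $\lambda^{k+1+j}$, so the claim holds for $k+1$. There are thus $k$ rungs of height at most $\lambda^{k+p}$, and $\nu_A\ge1/\log\lambda$.

Finally, let a viable $A$ omit $d\ge1$ indices. The family $\mathcal S_A$ is permutation invariant, and its smallest sets have size $r'\le r-d$. The equation (4.6) for $(p-d,r')$ contains only some of the terms of the equation for $(p,r)$. Its root is smaller, so $\nu_A$ is larger.

## 5. ROTATION INVARIANT CLASSES

Assume now that the variances are equal. Let $\mathcal L^*=\mathcal L^*(\mathcal C)$ consist of all losses $(\delta-\mu)'Q(\delta-\mu)$ in which $Q$ is symmetric with vector of eigenvalues in $\mathcal C$. By [4, Corollary 1], $\delta_0$ is $\mathcal L^*$-inadmissible if and only if

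$$2\max_ic_i<\sum_ic_i\quad\text{for all }c\in\mathcal C^*. \tag{5.1}$$

Our lower bound will come from the rank of a nearly triangular matrix. The determinant argument below is familiar from the theory of linear bandits; see [10].

*Proposition 3:* Let $(a_{lm})$ be a $k\times k$ matrix of rank $n$. Suppose that $|a_{ll}|\ge1$, that $|a_{lm}|\le\epsilon$ for $m<l$, where $\epsilon>0$, and that $|a_{lm}|\le B$ throughout. Then

$$(k\epsilon^2)^{-k}\le(1+k^2B^2/\epsilon^2)^n.$$

*Proof:* Let $a_m$ be the $m$th column, and put $V_l=\epsilon^2I+\sum_{m<l}a_ma_m'$. The $l$th diagonal entry of $V_l$ is at most $k\epsilon^2$. The Cauchy–Schwarz inequality gives $1\le a_{ll}^2\le k\epsilon^2\,a_l'V_l^{-1}a_l$. Hence

$$\det V_{l+1}/\det V_l=1+a_l'V_l^{-1}a_l\ge(k\epsilon^2)^{-1}.$$

On the other hand, $\sum a_ma_m'$ has $n$ nonzero eigenvalues, each at most $k^2B^2$. This bounds $\det V_{k+1}/\det V_1$ as required.

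*Theorem 2:* Suppose (5.1) holds, and some $c\in\mathcal C$ has coordinates which are not all equal.

(a) Every message procedure which is $\mathcal L^*$-better than $\delta_0$ has $N(R)\ge\kappa\log R/\log\log R$ for some $\kappa>0$ and all large $R$.

(b) Some message procedure which is $\mathcal L^*$-better than $\delta_0$ has $N(R)=O(\log R)$.

*Proof:* We begin with (a). Below, $C$ and $\kappa$ denote positive constants independent of $R$, and $R$ is large.

Averaging over rotations shows that $\delta$ is at least as good as $\delta_0$ for $Q=I$. Thus $E_\mu|H|^2\le4p$, and $b(\mu)=E_\mu H$ is bounded together with its derivatives of each order. Put $f=\operatorname{div}b$ and $s_{ij}=\partial_ib_j+\partial_jb_i$. The gain under $Q$ is $\operatorname{tr}(Qs)-E_\mu H'QH$. Taking $Q=I$ gives $f>0$ and $2f\ge|b|^2$.

Let $c\in\mathcal C$ be nonconstant, with average $\bar c$, and let $\xi_i$ be the eigenvalues of $s$ at a given point. Choose $Q$ with the same eigenvectors as $s$ and with the $c_i$ in the opposite order. Then

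$$0\le\operatorname{tr}(Qs)=2\bar cf+\frac1p\sum_{i<j}(c_i-c_j)(\xi_i-\xi_j)\le2\bar cf-\frac{(\max c-\min c)(\max\xi-\min\xi)}p .$$

Since $\sum\xi_i=2f$, there is a constant $K$ such that

$$|\partial_ib_j+\partial_jb_i|\le K\operatorname{div}b\quad\text{for all }i,j. \tag{5.2}$$

*Smoothing.* Let $P_t^J$ denote convolution with $N(0,t)$ in each coordinate belonging to $J$. This is Brown's randomization of the origin, confined to those coordinates. Write $P_t$ when $J$ contains all coordinates, $P_t^i$ when $J=\{i\}$, and $P_t^{-i}$ when $J$ omits only $i$. Put

$$\omega(x)=e^{-|x|_1/\sqrt R},\qquad\|u\|_*=\sup\omega|u|,\qquad\beta(v)=\max_i\|P_vb_i\|_*.$$

Inspection of the normal kernel gives

$$\|P_t^Ju\|_*\le C\|u\|_*\quad(t\le8R),\qquad|\partial_iP_t^Ju|\le Ct^{-1/2}P_{2t}^J|u|\quad(i\in J). \tag{5.3}$$

Let $0<v\le R$. Because $f>0$, for $v\le t\le2v$ we have

$$\|P_tf\|_*\le C\|P_{2v}f\|_*\le Cv^{-1/2}\beta(v). \tag{5.4}$$

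We claim that

$$\beta(v)\le Cv^{-1/2},\qquad\beta(v/2)\le C\beta(v),\qquad\|P_v^{-i}b_i\|_*\le C\beta(v). \tag{5.5}$$

The first bound follows from $P_v|b|^2\le2P_vf\le2(p/v)^{1/2}(P_v|b|^2)^{1/2}$.

For the second, note that the Laplacian of $b_i$ is $\sum_j\partial_js_{ij}-\partial_if$. The heat equation and (5.2)–(5.4) give $\|\partial_tP_tb_i\|_*\le C\beta(v)/v$ for $v/2\le t\le v$. Now integrate in $t$.

For the third, use the one-dimensional inequality

$$|G(x)-P_vG(x)|\le\tfrac12\int|G'(x+y)|e^{-y^2/2v}\,dy$$

in the $i$th coordinate. Together with $|\partial_ib_i|\le Kf$, it gives $|P_v^{-i}b_i-P_vb_i|\le Cv^{1/2}P_vf$, and (5.4) applies.

*Good scales.* Let $\tau=(\log R)^{8p}$ and $k_0=\lfloor\log R/\log\tau\rfloor$. Call $v=\tau^k$ *good* if $0\le k\le k_0-2$ and $\beta(\tau v)\le\tau^{-1/4}\beta(v)$.

Since $P_1f>0$, we have $\beta(1)\ge\kappa$. By (5.3) and (5.5), $\beta(\tau^{k_0})\le C\tau^{-k_0/2}$, while each ratio $\beta(\tau^{k+1})/\beta(\tau^k)$ with $k<k_0$ is at least $\tau^{-C}$. Hence there are at least $\kappa k_0$ good scales, and at each of them $\beta(v)\ge R^{-C}$.

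*A direction at each good scale.* Fix a good $v$, and write $\beta=\beta(v)$. For a set $J$ of indices define

$$u^J=P_{\tau^2v}^JP_vb,\qquad\alpha_J=\max_{i\notin J}\|u_i^J\|_*,$$

with $\alpha_J=0$ if $J$ contains all the indices. We show that

$$\|u_j^J\|_*\le C\alpha_J\log\tau+C\tau^{-1/4}\beta\quad\text{for }j\in J. \tag{5.6}$$

Write $u=u^J$, and let $I$ be the complement of $J$. By the heat equation,

$$u_j=P_{\tau v}^Iu_j-\tfrac12\sum_{i\in I}\int_0^{\tau v}\partial_iP_t^I\partial_iu_j\,dt.$$

The first term has norm at most $C\beta(\tau v)\le C\tau^{-1/4}\beta$. By (5.3) and (5.5), all first derivatives of $u$ have norm at most $C\beta/\sqrt v$. So the range $t\le v/\tau$ contributes at most $C\tau^{-1/2}\beta$.

Derivatives of $u$ in the directions of $J$ have norm at most $C\beta/(\tau\sqrt v)$. Since $u$ also satisfies (5.2),

$$|\partial_iu_j|\le K\sum_{l\in I}\partial_lu_l+\zeta,\qquad\|\zeta\|_*\le C\beta/(\tau\sqrt v).$$

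Two applications of (5.3) now bound the norm of the integrand by $C\alpha_J/t+C\beta/(\tau\sqrt{tv})$. Integration over $v/\tau\le t\le\tau v$ proves (5.6).

Put $\eta=1/(4p)$. Among the sets $J$ with $\alpha_J\ge\tau^{-\eta|J|}\beta$, choose one of largest size. The empty set qualifies and the full set does not. Let $i\notin J$ attain $\alpha=\alpha_J$. Applying (5.6) to $J\cup\{i\}$ gives

$$\|u_i^J\|_*=\alpha\ge\tau^{-1/4}\beta,\qquad\|P_{\tau^2v}^iu_i^J\|_*\le C\tau^{-\eta}(\log\tau)\,\alpha. \tag{5.7}$$

Let $x$ be a point at which $\omega|u_i^J|$ equals $\alpha$. Since $b$ is bounded and $\alpha\ge R^{-C}$, we have $|x|_1\le C\sqrt R\log R\le R/2$.

*The rank.* Choose good scales $v_1<\dots<v_k$, with $k\ge\kappa k_0$, which share the same $i$ and satisfy $v_{m+1}\ge\tau^3v_m$. Let $J_m,\alpha_m,x^m$ belong to $v_m$. Let $z^{lm}$ be $x^m$ with its $i$th coordinate replaced by $x_i^l$, and define

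$$a_{lm}=\alpha_m^{-1}\,\omega(z^{lm})\,\big(P_{v_l}^iP_{\tau^2v_m}^{J_m}P_{v_m}^{-i}b_i\big)(z^{lm}).$$

Then $|a_{ll}|=1$. If $m<l$, then $v_l\ge v_m+\tau^2v_m$, so (5.7) gives $|a_{lm}|\le C\tau^{-\eta}\log\tau$. The last bound in (5.5) gives $|a_{lm}|\le C\tau^{1/4}$ throughout.

Now replace $b_i$ by the truncated expectation (2.1). Since $\omega$ is a product over coordinates, the new matrix has rank at most $N_i(R)$. Each entry is a multiple, at most $R^C$, of an expectation in which $X$ is normal with mean in $[-R/2,R/2]^p$ and variances at most $2R+1$. The event $X_{-i}\notin\Omega_R$ then has probability at most $Ce^{-\kappa R}$. By the Cauchy–Schwarz inequality, each entry changes by at most $R^Ce^{-\kappa R}$.

Twice the new matrix therefore satisfies Proposition 3 with $\epsilon=\tau^{-3\eta/4}$ and $B=\tau$. As $k\le\log R=\tau^{\eta/2}$, we obtain $\tau^{\eta k}\le\tau^{3N_i(R)}$. Thus $N_i(R)\ge\eta k/3\ge\kappa\log R/\log\log R$, which is (a).

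For (b) we round a James–Stein estimator. Let $1<\theta<2$ and $g_{im}(t)=\epsilon t/(t^2+\theta^m)$ for $m\ge0$. If $\theta^m\le1+|x_{-i}|^2<\theta^{m+1}$, send $m$ or $m+1$, with the probabilities which make $E(\theta^{U_i}\mid X=x)=1+|x_{-i}|^2$. Then $N(R)=O(\log R)$.

Put $W=1+|x|^2$. The function $h_i(x)=E(H_i\mid X=x)$ interpolates $\epsilon x_i/W$ piecewise linearly in $|x_{-i}|^2$. It is Lipschitz, and the mean value theorem gives, almost everywhere,

$$\partial_jh_i=\frac\epsilon W\Big\{1_{i=j}-\frac{2x_ix_j}W+O(\theta-1)\Big\}.$$

Also $|H|^2\le4\epsilon^2/W$. By Stein's integration by parts [13], the gain under $Q$ is at least

$$\epsilon\,E_\mu(W^{-1})\,\big\{2(\operatorname{tr}Q-2\lambda_{\max}(Q))-(C(\theta-1)+4\epsilon)\operatorname{tr}Q\big\}.$$

By (5.1) and compactness, $\operatorname{tr}Q-2\lambda_{\max}(Q)\ge\kappa\operatorname{tr}Q$ throughout the class. For small $\theta-1$ and $\epsilon$, the gain is positive for every nonzero $Q$ in the class. This proves (b).

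## 6. REMARKS

*Remark 1:* In the definition of a viable set, the closure is taken after restricting to $A$. The statement of [4, Theorem 2] takes it before, and the order can matter. Let $\mathcal C=\{(t,t^2,t^2,1):0\le t\le1\}$. In every member of $\mathcal C^*$ the first three weights are all zero or all positive, so that statement, read literally, asserts inadmissibility. However, $(1,0,0)\in\mathcal C^*_{\{1,2,3\}}$, and $\{4\}\in\mathcal S_A$ whenever $4\in A$. No set is viable, and $\delta_0$ is $\mathcal L(\mathcal C)$-admissible.

*Remark 2:* The exclusion of shared random numbers is essential to Theorem 1(a). In the appendix, rule $k$ is requested with a probability $q\le2^{-k-1}$. Suppose instead that $k$ is drawn in advance with probability $2^{-k-1}$ and made known to both sides. A yes-or-no message, with "yes" sent with probability $2^{k+1}q$, then gives the same risks.

*Remark 3:* We have not removed the factor $\log\log R$ between the two bounds in Theorem 2. They do determine the logarithm of the least message count, which is $(1+o(1))\log\log R$. Our procedures are built to use few messages, and we do not claim that their gains are of practical size.

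## APPENDIX: PROOF OF THEOREM 1, COMPLETED

Let $A$ attain $\nu=\nu(\mathcal C)$, and let $Y$ be feasible and satisfy (4.2). Experimenters outside $A$ use $\delta_0$, and all indices below lie in $A$. List $Y_i$ as $y_{i0}<y_{i1}<\cdots$. A *state* $k=(k_j)$ selects the rungs $y_j=y_{jk_j}$. Let $y_j^-$ be the rung before $y_j$, or $1$ if $k_j=0$.

*Free indices.* Given a constant $\Gamma$, call $i$ *free* in the state $k$ if

$$\text{(i) }\ y_i^+\le\sum_{j\ne i}y_j,\qquad\text{(ii) }\ y_i^+\le\Gamma y_j\text{ for at least two }j\ne i,\qquad\text{(iii) }\ y_i^+\le\Gamma\max_{j\ne i}y_j^-.$$

We show that, for a suitable $\Gamma$, every $S\in\mathcal S_A$ contains a free index in every state.

Start from $\tilde y_j=1$ for $j\in S$. Choose an $i$ satisfying (4.1) at $\tilde y$. If $\tilde y_i<y_i$, make the move and repeat; otherwise stop. At the stop $\tilde y\le y$, $\tilde y_i=y_i$ and $y_i^+\le\sum_{j\in S\setminus\{i\}}\tilde y_j$. This gives (i).

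Let $u$ be the largest coordinate of the final $\tilde y$, and $w$ the third largest. All but two coordinates have stayed at or below $w$, so no move raised the maximum by more than $pw$. There are thus at least $(u-w)/(pw)$ rungs in $(w,u]$. By (4.2) there are at most $\nu\log(u/w)+2p$. Hence $u/w$ is bounded by a constant. Since $y_i^+\le pu$, and two indices $j\ne i$ have $y_j\ge w$, (ii) follows.

Finally, follow $m=\max_{j\in S\setminus\{i\}}\tilde y_j$ through the process. At all times $\tilde y_i\le pm$, so a move multiplies $m$ by at most $2p$. Each $j\ne i$ moves at most once to a rung above $\max_{l\ne i}y_l^-$. Therefore $y_i^+\le pm\le p(2p)^p\max_{l\ne i}y_l^-$, which is (iii).

The members of $\mathcal C_A^*$ with $\sum c_i=1$ form a compact set. There are finitely many possible sets of free indices, and each meets every support. So there is a constant $K\ge6$ such that, in every state,

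$$\sum_{i\text{ free}}c_i\ge\frac6K\sum_ic_i\quad\text{for all }c\in\mathcal C_A^*. \tag{A.1}$$

*The rules.* Put $B=\nu\log(2K^2)$ and

$$L_{jl}=K^l\,y_{jl}^B\,e^{y_{jl}}.$$

For each $j$, lay intervals of lengths $L_{j0},L_{j1},\dots$ end to end along the positive axis, starting at zero. Say that $x_j$ is in *cell* $l$ if $|x_j|$ lies in the $l$th interval. If $Y_j$ is finite, some points lie in no cell.

Whenever cell $l+1$ of experimenter $i$ exists, define an odd function $g_{il}$ as follows. On the positive axis it rises linearly from $0$ to $1/L_{i,l+1}$ across cell $l$, falls linearly to $0$ across cell $l+1$, and vanishes elsewhere. Since $L_{il}\le L_{i,l+1}$, almost everywhere

$$2g_{il}'-g_{il}^2\ \ge\ \begin{cases}1/(L_{il}L_{i,l+1})&\text{on cell }l,\\-3/L_{i,l+1}^2&\text{on cell }l+1,\\0&\text{elsewhere.}\end{cases} \tag{A.2}$$

*The messages.* Suppose $x_j$ is in cell $k_j$ for each $j\ne i$. For every value of $k_i$ such that $i$ is free in the resulting state $k$, request the rule $g_{ik_i}$ with probability

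$$q_{ik_i}=\epsilon K^{\sum_jk_j}L_{i,k_i+1}\Big/\prod_{j\ne i}L_{jk_j}. \tag{A.3}$$

With the remaining probability request the zero rule. Also request the zero rule if some $x_j$ with $j\ne i$ is in no cell.

We must check that the numbers (A.3) sum to at most one. By (i) and (ii),

$$q_{ik_i}\le\epsilon K^{2k_i+1}\Gamma^{2B}(y_i^+)^{-B}.$$

By (4.2), $k_i+1\le\nu\log y_i^++2p$, so that $(y_i^+)^{-B}\le(2K^2)^{2p-k_i-1}$. A sufficiently small $\epsilon>0$ therefore makes $q_{ik_i}\le2^{-k_i-1}$ in all cases.

*The risk.* Integration by parts in $x_i$ gives $\Delta_i(\mu)=E_\mu d_i(X)$, where

$$d_i(x)=\sum_lq_{il}(x_{-i})\,(2g_{il}'-g_{il}^2)(x_i).$$

If some coordinate of $x$ is in no cell, every $d_i(x)$ vanishes, apart from a null set. Otherwise let $k$ be the state of $x$, and put $F=\epsilon K^{\sum_jk_j}/\prod_jL_{jk_j}$. Only the rules $l=k_i$ and $l=k_i-1$ contribute to $d_i(x)$. By (A.2) and (A.3), the first contributes at least $F$ if $i$ is free, and zero if not. The second contributes at least $-3F/K$. By (A.1),

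$$\sum_ic_id_i(x)\ge F\Big(\sum_{i\text{ free}}c_i-\frac3K\sum_ic_i\Big)\ge\frac{3F}K\sum_ic_i>0\quad\text{for all }c\in\mathcal C_A^*.$$

The risk is therefore strictly reduced, at every $\mu$, for each loss in the class which gives weight to $A$. It is unchanged for the other losses.

*The count.* Let $R\ge3$. If $|x_j|\le R$ and $x_j$ is in cell $k_j$, then $y_j^-\le\log R$. By (iii), the rule $g_{il}$ is requested on $\Omega_R$ only if $y_{i,l+1}\le\Gamma\log R$. Including the $p$ zero rules, we obtain from (4.2)

$$N(R)\le p+n_Y(2\Gamma\log R)\le\nu\log\log R+O(1).$$

This proves Theorem 1(b).
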